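# On the number of constraints needed to specify a copula

Claude

*Autonomous unpublished manuscript*

**Abstract** Finitely many expectation constraints do not usually determine a copula, and the minimum information principle selects one of the candidates. We find how much uncertainty is left when $m$ constraint functions are fixed in advance and chosen as well as possible. For copulas of a fixed dimension $d$, the worst-case uniform error has exact order $m^{-1/2-1/(2d)}$, and the minimum information copula attains this order. Probabilities of boxes, and downward closed sets of mixed moments, achieve no better than $m^{-1/d}$. If higher-dimensional margins are also prescribed, as in a truncated vine, and are compatible with a density bounded below on some cube, then up to logarithmic factors $d$ is replaced by the fractional covering number of the family of margins. We obtain the corresponding exponent for every $L_q$ norm, and show that it equals 1 when constraints are chosen sequentially.

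**Keywords** Copulas · Minimum information · Underspecification · Vines · Gelfand widths

## 1 Introduction

A dependence model is often built from a short list of numbers, such as rank correlations, mixed moments or joint exceedance probabilities. Each number is the expectation of a function on the unit cube, and so imposes a linear constraint on the copula. Many copulas will normally satisfy the whole list.

Bedford and Wilson (2014) deal with this underspecification by selecting the copula with least information relative to independence, and they describe its density and its discrete approximations. Bedford et al. (2016) approximate vines in this way by increasing the number of constraint functions. Kojadinovic and Martini (2025) allow entire higher-dimensional margins to be prescribed as well. In this work the constraint functions are supplied by the analyst. We ask how many are needed before the selected copula must be close to the true one, and which ones should be used.

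We show that, for $d$-dimensional copulas with no regularity assumption, the smallest uniform error which $m$ constraints fixed in advance can guarantee is of exact order
$$m^{-\frac12-\frac1{2d}},$$
with constants depending on $d$. Accuracy $\varepsilon$ therefore takes of order $\varepsilon^{-2d/(d+1)}$ constraints, which is fewer than $\varepsilon^{-2}$ in every dimension. Probabilities of boxes and the usual sets of mixed moments need at least order $\varepsilon^{-d}$. They are suboptimal even for bivariate copulas, where the correct order is $\varepsilon^{-4/3}$. The optimal constraints can be taken to be probabilities of explicit events, for which the minimum information copula always exists.

This is a case of a general result. Suppose that any family of proper margins is known, and that they are compatible with a density bounded below on some cube. Then the uniform error is $m^{-1/2-1/(2\rho)}$, up to logarithmic factors, where $\rho$ is the fractional covering number of the family. When the margins also have bounded densities, the logarithmic factors are absent exactly when a certain linear programme has a unique solution. We also find the exponent in every $L_q$ norm. If each constraint may depend on the earlier answers, the error is $m^{-1}$ up to logarithmic factors.

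Earlier work gives partial information. Kossumov et al. (2026) prove that the full infinite sequence of coefficients in a suitably integrable basis determines a copula. The standard finite statement is the checkerboard bound, which gives error $d/n$ from $n^d$ probabilities (see Kojadinovic and Martini 2025). Kashin et al. (2018) study the uniform approximation of indicators of boxes by low-dimensional spaces. Estimates of that kind do not exploit the margins, and lead to the exponent $1/2$. Widths of classes with small mixed smoothness, and of balls in mixed norms, are studied by Dirksen and Ullrich (2018). We know of no earlier determination of the optimal rate for copulas, even for $d=2$.

Our upper bounds follow the classical method of treating each dyadic scale by a finite-dimensional width estimate (Kashin 1977). Dyadic boxes are used similarly in data stream algorithms (Cormode and Muthukrishnan 2005). The improvement on the exponent $1/2$ comes from measuring separately inside slabs whose masses are fixed by the margins.

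Section 2 sets up the problem. Lower bounds are proved in Sect. 3, and in Sect. 4 we construct the constraints and obtain the main result, Theorem 2. Section 5 treats the customary constraints and sequential ones, and gives examples. Section 6 lists what remains open.

## 2 Copulas, margins and underspecification

### 2.1 Copulas with prescribed margins

Fix $d\ge2$. A copula $C$ is a probability measure on $[0,1]^d$ with uniform univariate margins. We write $\|C-C'\|_q$, $1\le q\le\infty$, for the $L_q([0,1]^d)$ distance between two distribution functions.

Let $\mathcal H$ be a family of $H$ nonempty proper subsets of $\{1,\dots,d\}$ whose union is $\{1,\dots,d\}$. Given a copula $C_0$, let $\mathcal F$ be the class of copulas which have the same $A$-margin as $C_0$ for every $A\in\mathcal H$. When $\mathcal H$ consists of the singletons, $\mathcal F$ is the class of all copulas.

We call $\mathcal F$ *nondegenerate* if one of its members dominates $c_0$ times Lebesgue measure on some cube $Q$, where $c_0>0$. We then take this member as $C_0$. It is enough that some member has a density which is continuous on the open unit cube.

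### 2.2 Underspecification

For bounded Borel functions $h=(h_1,\dots,h_m)$ define
$$\Delta_q(h)=\sup\Big\{\|C-C'\|_q:\ C,C'\in\mathcal F,\ \int h_l\,\mathrm dC=\int h_l\,\mathrm dC'\ \text{ for all } l\Big\},$$
and let $\Delta_q(m)=\inf_h\Delta_q(h)$. This is a Gelfand width of $\mathcal F-\mathcal F$.

Every rule for reconstructing a member of $\mathcal F$ from its $m$ expectations has worst-case error at least $\Delta_q(h)/2$. A rule which returns a member of $\mathcal F$ satisfying the constraints has error at most $\Delta_q(h)$. In particular this bound applies, whenever it exists, to the *minimum information copula*, which minimizes the Kullback–Leibler divergence from Lebesgue measure subject to the constraints.

### 2.3 The covering number and dyadic boxes

For a vector $y\ge0$ in $\mathbb R^d$ write $|y|=\sum_iy_i$ and $y(A)=\sum_{i\in A}y_i$. The *fractional covering number* of $\mathcal H$ is
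$$\rho=\min\Big\{\sum_{A\in\mathcal H}w_A:\ w\ge0,\ \sum_{A\ni i}w_A\ge1\ \forall i\Big\}=\max\{|y|:\ y\ge0,\ y(A)\le1\ \forall A\in\mathcal H\},$$
the equality being linear programming duality. Taking $y_i=1/(d-1)$ shows that $\rho>1$. Let $Y$ be the polytope of maximizers $y$, and let $\kappa$ be its dimension. The exponent in our results is
$$\gamma=1-\Big(1-\frac1\rho\Big)\beta,\qquad\text{where}\quad\beta=\max\Big\{0,\frac12-\frac1q\Big\}.\tag{1}$$
Thus $\gamma=\frac12+\frac1{2\rho}$ for $q=\infty$, and $\gamma=1$ for $q\le2$.

For a vector $j$ of nonnegative integers, a *box of level $j$* is a product of half-open dyadic intervals of lengths $2^{-j_1},\dots,2^{-j_d}$. There are $2^{|j|}$ such boxes. An *$A$-slab* consists of the boxes of level $j$ with given sides in the coordinates of $A$, so there are $2^{j(A)}$ of these slabs. For $A\in\mathcal H$, an $A$-slab has the same mass under every member of $\mathcal F$.

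Throughout, $m\ge2$. The letters $c$ and $K$ denote positive constants which may change from line to line. They may depend on $d$, $q$ and $\mathcal F$, but not on $m$ or $h$. We write $\asymp$ for equality up to such constants.

## 3 Lower bounds

For a bounded function $f$ put $Jf(u)=\int_{[0,u]}f(x)\,\mathrm dx$. Let $E_Af$ be the integral of $f$ over the coordinates outside $A$. We call $f$ *admissible* if it integrates to zero in each variable separately and $E_A|f|\le1$ for all $A\in\mathcal H$. The supremum of an admissible function may be very large. Nevertheless, after rescaling it to $Q$, a fixed multiple of it is a difference of two members of $\mathcal F$.

**Lemma 1** *Let $\mathcal F$ be nondegenerate, and let $\tilde h_l$ be the composition of $h_l$ with the homothety from $[0,1]^d$ onto $Q$. If $f$ is admissible and orthogonal to $\tilde h_1,\dots,\tilde h_m$, then $\Delta_q(h)\ge c\|Jf\|_q$.*

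*Proof* The operators $E_A$ are commuting projections and do not increase the supremum norm. Put
$$g=\prod_{A\in\mathcal H}(I-E_A)\,|f|.$$
Then $E_Ag=0$ for all $A\in\mathcal H$. Also $E_Af=0$, since $A$ is a proper subset. On expanding the product we see that $g-|f|$ is a sum of fewer than $2^H$ terms, each bounded in absolute value by 1. Hence $g\pm f\ge-2^H$.

Transfer $f$ and $g$ to $Q$ by the homothety, extend them by zero, and call the results $f_Q$ and $g_Q$. The measures
$$C^\pm=C_0+c_02^{-H}(g_Q\pm f_Q)\,\mathrm dx$$
are nonnegative and have the prescribed margins, so they belong to $\mathcal F$. They give the same expectation to each $h_l$. Their distribution functions differ by $2c_02^{-H}Jf_Q$, which on $Q$ is a rescaled copy of $Jf$. □

We shall need an admissible function with many large peaks. It is built one peak at a time, leaving alone those regions which are already heavily loaded, in the spirit of Beck and Fiala (1981).

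**Lemma 2** *Let $Z\subset\mathbb R^N$ be a subspace of codimension at most $N/4$. Suppose we are given $H$ partitions of $\{1,\dots,N\}$, each into $T$ blocks of size $N/T$. Then there is $z\in Z$ such that $\|z_B\|_2\le2$ for every block $B$, and $|z_r|\ge1/2$ for at least $T/(12H)$ indices $r$.*

*Proof* Start with $z=0$. Suppose that after $t$ steps we have $z\in Z$ with $\|z\|_2^2\le t$, with all block norms at most 2, and with $t$ marked indices at which $|z_r|\ge1/2$. We show that another step is possible if $t<T/(12H)$.

Let $Z'$ consist of the vectors in $Z$ which are orthogonal to $z$, vanish at the marked indices, and vanish on each block with $\|z_B\|_2>1$. Each partition has at most $t$ such blocks. The codimension of $Z'$ in $Z$ is therefore at most
$$\min\{t,1\}+t+HtN/T\le3HtN/T\le N/4.$$
So the orthogonal projection $P$ onto $Z'$ has trace at least $N/2$, and $P_{rr}\ge1/2$ for some $r$.

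The $r$th column $v$ of $P$ lies in $Z'$ and satisfies $\|v\|_2\le1$ and $v_r\ge1/2$. In particular $r$ is unmarked. Replace $z$ by $z+v$ if $z_r\ge0$, and by $z-v$ otherwise, and mark $r$. The squared norm increases by at most 1. Any block which changes had norm at most 1, and now has norm at most 2. □

For any box $R$, let $\chi_R$ be the product over the coordinates of the function equal to $1$ on the left half of the corresponding side, $-1$ on the right half, and $0$ elsewhere. Then $J\chi_R$ is a product of tent functions and vanishes outside the interior of $R$. Its mean over $R$ is $4^{-d}|R|$, where $|R|$ is the volume. Hence
$$\|J\chi_R\|_q\ge4^{-d}|R|^{1+1/q}.\tag{2}$$

**Proposition 1** *If $\mathcal F$ is nondegenerate then $\Delta_q(m)\ge cm^{-\gamma}$ for $1\le q\le\infty$.*

*Proof* Fix $h$ and $y\in Y$. Let $s$ be the least positive integer with $2^{\rho s-d}\ge\max\{4m,2^s\}$, and put $j_i=\lfloor sy_i\rfloor$. The number $N=2^{|j|}$ of boxes of level $j$ satisfies $N\ge\max\{4m,2^s\}$ and $N\asymp2^{\rho s}\asymp m$. Also $j(A)\le s$ for all $A\in\mathcal H$.

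Put $T=2^s$ if $q>2$, and $T=N$ if $q\le2$. For each $A\in\mathcal H$ we can split the $A$-slabs into blocks of $N/T$ boxes, obtaining a partition into $T$ blocks. Let $Z$ be the space of vectors $z$ for which $\sum_Rz_R\chi_R$ is orthogonal to all the $\tilde h_l$. Take $z$ from Lemma 2 and set
$$f=\tfrac12(N/T)^{1/2}\sum_Rz_R\chi_R.$$
By the Cauchy–Schwarz inequality, the average of $|z_R|$ over a block is at most $2(T/N)^{1/2}$. The average of $|f|$ over each slab is thus at most 1, and so $f$ is admissible. The functions $J\chi_R$ are nonzero on disjoint sets, so (2) gives
$$\|Jf\|_q\ge c(N/T)^{1/2}\,T^{1/q}N^{-1-1/q}=cN^{-1}(N/T)^{1/2-1/q}\asymp m^{-\gamma}.$$
Lemma 1 completes the proof. □

When $Y$ is not a single point, many levels are equally difficult, and this costs a logarithmic factor.

**Proposition 2** *If $\mathcal F$ is nondegenerate and $q=\infty$ then $\Delta_\infty(m)\ge cm^{-\gamma}(\log m)^{\kappa\gamma}$.*

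*Proof* For a positive integer $s$, let $S$ be the set of vectors $(\lfloor sy_i\rfloor)_i$ with $y\in Y$, and let $L$ be its size. Since $L$ unit cubes cover $sY$, we have $L\ge c_1s^\kappa$ for a constant $c_1>0$. Choose the least $s$ with $c_1s^\kappa2^{\rho s-d}\ge2m$, so that $2^{\rho s}\asymp m/(\log m)^\kappa$.

Let $\Lambda$ be the set of integer vectors $k$ such that, for some $j\in S$, $2^{j_i}\le k_i<2^{j_i+1}$ for all $i$. It has at least $L2^{\rho s-d}\ge2m$ elements. The functions $e_k(x)=\prod_i\sqrt2\cos(\pi k_ix_i)$, $k\in\Lambda$, are orthonormal and integrate to zero in each variable. The functions $Je_k$ are orthogonal, with norms $\prod_i(\pi k_i)^{-1}\ge c2^{-\rho s}$.

Let $f_1,\dots,f_n$ be an orthonormal basis of the subspace of their span which is orthogonal to all the $\tilde h_l$. Then $n\ge L2^{\rho s-d-1}$, and so
$$\int\sum_{r=1}^n(Jf_r(u))^2\,\mathrm du\ge cL2^{-\rho s}.$$
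Choose $u$ at which the integrand is at least this large, and let $f$ be the unit vector proportional to $\sum_rJf_r(u)f_r$. Then $Jf(u)^2\ge cL2^{-\rho s}$.

For $A\in\mathcal H$, the subvector $(k_i)_{i\in A}$ takes at most $L2^s$ values on $\Lambda$. Parseval's identity in the other coordinates, followed by the Cauchy–Schwarz inequality, gives $E_Af^2\le2^dL2^s$. Hence $(2^dL2^s)^{-1/2}f$ is admissible. By Lemma 1,
$$\Delta_\infty(h)\ge c2^{-(\rho+1)s/2}=c(2^{\rho s})^{-\gamma}.\qquad\square$$

## 4 Construction of the constraints

All the constraint functions constructed here are indicators of finite unions of dyadic boxes. We refer to these unions as *events*. We shall use the following theorem of Kashin (1977), in the sharp form due to Garnaev and Gluskin (1984). For the version with entries $\pm1$ see Baraniuk et al. (2008).

**Theorem 1** *There is an absolute constant $K$ such that, for all $1\le n\le N$, some $n\times N$ matrix with entries $\pm1$ has the property that every $z$ in its kernel satisfies*
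$$\|z\|_2\le K\sqrt{\log(eN/n)/n}\;\|z\|_1.$$

**Lemma 3** *Let $G$ be a collection of $N$ disjoint dyadic boxes, and let $\nu>0$. There are at most $2\nu$ events with the following property. If $C$ and $C'$ agree on these events, and each gives mass at most $\theta$ to the union of $G$, then*
$$\Big(\sum_{R\in G}(C(R)-C'(R))^2\Big)^{1/2}\le K\theta\sqrt{\log(e+N/\nu)/\nu}.$$

*Proof* The vector $z$ of differences has $\|z\|_1\le2\theta$. If $\nu<1$ no events are needed. If $\nu\ge N$ use the boxes themselves. Otherwise take the matrix of Theorem 1 with $n=\lfloor\nu\rfloor$. Use the union of all the boxes and, for each row, the union of the boxes with entry $+1$. Agreement on these $n+1$ events puts $z$ in the kernel. □

The next lemma passes from boxes to distribution functions. Given two copulas $C$ and $C'$, let $z_j$ be the vector of differences $C(R)-C'(R)$ over the boxes of level $j$.

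**Lemma 4** *For every positive integer $\ell$,*
$$\|C-C'\|_q\le d2^{-\ell}+\sum_{j\in\{1,\dots,\ell\}^d}2^{-|j|/q}\|z_j\|_q.$$

*Proof* For $u\in[0,1)^d$, let $u'$ be obtained by keeping $\ell$ binary digits of each coordinate. As the margins are uniform, replacing $u$ by $u'$ lowers each distribution function by an amount in $[0,d2^{-\ell}]$.

The interval $[0,u_i')$ is a disjoint union of dyadic intervals, one for each $j_i\le\ell$ at which $u_i$ has digit 1. The interval in question is the left neighbour of the dyadic interval of length $2^{-j_i}$ containing $u_i$. Hence $[0,u')$ is a disjoint union of boxes $R_j(u)$, at most one of each level. We put $R_j(u)=\emptyset$ for the levels which do not occur.

The box $R_j(u)$ depends only on the box of level $j$ containing $u$ and, when nonempty, determines that box. So the function $u\mapsto(C-C')(R_j(u))$ has $L_q$ norm at most $2^{-|j|/q}\|z_j\|_q$. Now sum over $j$. □

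We first allow arbitrary margins, including singular ones. We use the following form of Shearer's inequality (Chung et al. 1986; Friedgut and Kahn 1998). If $X$ is a finite subset of a product of $d$ sets, $X_A$ is its projection to the coordinates in $A$, and $w$ is feasible for the minimum defining $\rho$, then
$$\#X\le\prod_{A\in\mathcal H}(\#X_A)^{w_A}.\tag{3}$$

**Proposition 3** *For every class $\mathcal F$ there are at most $m$ events whose indicators $h$ satisfy $\Delta_q(h)\le Km^{-\gamma}(\log m)^{2d+1}$ for all $1\le q\le\infty$.*

*Proof* The case $q<2$ follows from the case $q=2$, so let $q\ge2$. Let $n\ge2$ be an integer, and put $\theta=n^{-1/\rho}$ and $\ell=\lceil\log_2n\rceil$. We choose events for each $j\in\{1,\dots,\ell\}^d$. If $2^{|j|}\le n$ we use all the boxes of that level, so that $z_j=0$.

Suppose that $2^{|j|}>n$. Call a slab heavy if its mass exceeds $\theta$, and call a box heavy if its $A$-slab is heavy for every $A\in\mathcal H$. For each $A$ there are at most $1/\theta$ heavy slabs. By (3) there are at most $\theta^{-\rho}=n$ heavy boxes. We use each of them as an event.

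For each $A$, collect the other $A$-slabs into bundles, merging two bundles whenever their total mass is at most $\theta$. When this stops, at most one bundle has mass $\theta/2$ or less, so there are at most $3/\theta$ bundles. Assign each box which is not heavy to one bundle containing it. This divides those boxes into at most $3H/\theta$ groups, each of mass at most $\theta$ under every member of $\mathcal F$. Apply Lemma 3 to each group, with $\nu=n\theta\ge1$.

The level uses at most $(1+6H)n$ events. A group has at most $2^{d\ell}$ boxes. Therefore, if $C,C'\in\mathcal F$ agree on the events,
$$2^{-|j|/q}\|z_j\|_q\le Kn^{-1/q}\,\theta^{-1/q}\,\theta\sqrt{\ell/(n\theta)}=K\ell^{1/2}n^{-\gamma}.$$
Here we used $\|\cdot\|_q\le\|\cdot\|_2$ within each group, and $\gamma=\frac12+\frac1q+\frac\beta\rho$.

In all there are at most $K\ell^dn$ events, and Lemma 4 bounds the error by $K\ell^{d+1/2}n^{-\gamma}$. Take $n$ to be the integer part of a small multiple of $m/(\log m)^d$, and recall that $\gamma\le1$. Bounded values of $m$ are covered by the trivial estimate $\Delta_q\le1$. □

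To remove the logarithms we spend fewer events on levels which are far from the critical ones. We use the error bound of Hoffman (1952): if the system $My\le b$ is solvable, then the distance of any point from its solution set is at most a constant, depending only on $M$, times the largest violation of an inequality.

**Proposition 4** *Suppose that $2<q\le\infty$ and that the prescribed margins have bounded densities. Then there are at most $m$ events whose indicators $h$ satisfy $\Delta_q(h)\le Km^{-\gamma}(\log m)^{\kappa(1+\gamma)}$.*

*Proof* Here $0<\beta\le1/2$. Fix a positive integer $s$. For each level $j$ define
$$a=\max_{A\in\mathcal H}j(A)-s,\qquad b=\rho s-|j|,\qquad\delta=\delta(j)=\max\{a,b/\beta\}.$$
The definition of $\rho$ gives $|j|\le\rho(s+a)$. Thus $b\ge-\rho a$, and so $\delta\ge0$.

The polytope $sY$ is defined by the inequalities $y\ge0$, $y(A)\le s$ and $\sum_iy_i\ge\rho s$, which $j$ violates by at most $\delta$. By Hoffman's bound, $j$ is within distance $K\delta$ of $sY$. As $sY$ can be covered by $Ks^\kappa$ unit balls, at most $Ks^\kappa(1+t)^d$ levels have $\delta\le t$. It follows that, for each $\lambda>0$,
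$$\sum_j2^{-\lambda\delta(j)}\le K_\lambda s^\kappa,\tag{4}$$
where the sum is over all levels and $K_\lambda$ does not depend on $s$.

If $\delta=b/\beta$, we use all the boxes of level $j$ as events. There are $2^{\rho s-\beta\delta}$ of them, and they force $z_j=0$.

Otherwise $\delta=a$ and $b<\beta\delta$. Choose $A\in\mathcal H$ with $j(A)=s+\delta$. Each of the $2^{s+\delta}$ $A$-slabs has mass at most $\theta=K2^{-s-\delta}$, and contains $N\le2^{(\rho-1)(s+\delta)}$ boxes. Apply Lemma 3 to each slab, with
$$\nu=2^{(\rho-1)s-\delta-\beta\delta/2},\qquad\text{so that}\qquad N/\nu\le2^{(\rho+1)\delta}.\tag{5}$$
This uses at most $2\cdot2^{\rho s-\beta\delta/2}$ events. If $C,C'\in\mathcal F$ agree on them then
$$\|z_j\|_q\le K2^{(s+\delta)/q}\,2^{-s-\delta}\sqrt{(1+\delta)/\nu}=K(1+\delta)^{1/2}\,2^{-\rho s/2-\beta s-3\beta\delta/4}.$$
Also $2^{-|j|/q}=2^{(b-\rho s)/q}\le2^{\beta\delta/2-\rho s/q}$. Multiplying these estimates gives
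$$2^{-|j|/q}\|z_j\|_q\le K(1+\delta)^{1/2}\,2^{-\beta\delta/4}\,2^{-\rho s\gamma}.$$

By (4), the total number of events is at most $Ks^\kappa2^{\rho s}$. By (4) and Lemma 4 with $\ell\to\infty$, the error is at most $Ks^\kappa2^{-\rho s\gamma}$. For large $m$ choose the largest $s$ for which the first bound is at most $m$. Then $s\asymp\log m$ and $2^{\rho s}\asymp m/(\log m)^\kappa$, which gives the result. □

Propositions 1–4 together prove the main theorem.

**Theorem 2** *Let $\mathcal F$ be nondegenerate, let $1\le q\le\infty$, and let $\gamma$ be given by (1).*

(i) *We have $cm^{-\gamma}\le\Delta_q(m)\le Km^{-\gamma}(\log m)^{2d+1}$.*

(ii) *If $q>2$, the prescribed margins have bounded densities, and $Y$ is a single point, then $\Delta_q(m)\asymp m^{-\gamma}$.*

(iii) *If $q=\infty$ and the prescribed margins have bounded densities, then*
$$cm^{-\gamma}(\log m)^{\kappa\gamma}\le\Delta_\infty(m)\le Km^{-\gamma}(\log m)^{\kappa(1+\gamma)},\qquad\gamma=\frac12+\frac1{2\rho}.$$
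*In this case $\Delta_\infty(m)\asymp m^{-\gamma}$ if and only if $Y$ is a single point.*

We can now answer the question of the introduction.

**Corollary 1** *For the class of all $d$-dimensional copulas,*
$$\Delta_\infty(m)\asymp m^{-\frac12-\frac1{2d}},$$
*and more generally $\Delta_q(m)\asymp m^{-1+(1-1/d)(1/2-1/q)}$ for $2<q\le\infty$. For the events of Proposition 3 or 4, and every copula $C$, the minimum information copula with the same event probabilities exists, is unique, and approximates $C$ to within the bound of that proposition. The value of $\Delta_q(m)$ is unchanged if only continuous constraint functions are allowed.*

*Proof* Here $\rho=d$, $Y=\{(1,\dots,1)\}$, and we may take $C_0$ to be Lebesgue measure. Theorem 2(ii) gives the orders.

The events are unions of cells of one finite dyadic grid. Spreading the mass of a copula uniformly over each cell preserves its margins and the event probabilities, and gives finite information. By Jensen's inequality it strictly lowers the information unless it changes nothing. The problem thus reduces to minimizing a strictly convex continuous function of the cell masses over a nonempty compact polytope. This has a unique solution, whose error is at most $\Delta_q(h)$.

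Finally, given $h$ and $\eta>0$, put $h^\eta(x)=E[h(x+\eta\xi\bmod1)]$, where $\xi$ is uniform on $[0,1]^d$. This function is continuous. Let $X$ have law $C$ and be independent of $\xi$, and let $C^\eta$ be the law of $X+\eta\xi\bmod1$. Then $C^\eta$ is a copula, $\|C^\eta-C\|_\infty\le2d\eta$, and $\int h^\eta\,\mathrm dC=\int h\,\mathrm dC^\eta$. Hence $\Delta_q(h^\eta)\le\Delta_q(h)+4d\eta$, and we let $\eta\to0$. □

For these events, therefore, a finite maximum entropy problem of the type in Bedford and Wilson (2014, Sect. 4) solves the continuous problem exactly.

## 5 Other ways of choosing the constraints

We first compare the optimal rates with those of the customary methods. A set of exponent vectors is *downward closed* if it contains, along with $k$, every nonnegative integer vector $k'\le k$. Bounds on the total degree, or on the degree in each variable, give such sets.

**Proposition 5** *Let $\mathcal F$ be the class of all $d$-dimensional copulas.*

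(i) *If $h_1,\dots,h_m$ are indicators of products of intervals, then $\Delta_\infty(h)\ge cm^{-1/d}$.*

(ii) *The same holds if they are monomials whose exponent vectors form a downward closed set.*

(iii) *For every $m$-dimensional affine subspace of $L_2([0,1]^d)$, the distribution function of some copula is at $L_2$ distance at least $cm^{-1/2-1/(2d)}$ from it.*

*Proof* For (i) and (ii) we use Lemma 1 with $Q=[0,1]^d$.

(i) Take the least $n$ with $n^d>2^dm$. Some cube $R$ of the grid of side $1/n$ has no corner of the given boxes in its interior. The function $f=n^{d-1}\chi_R$ is admissible. It is orthogonal to each $h_l$, because $Jf$ vanishes at every corner. By (2), $\|Jf\|_\infty\ge c/n$.

(ii) Take the least even $n$ with $n^d>m$. Each of the monomials has degree less than $n$ in some variable. Let $F_n(t)=\sum_{|k|<n}(1-|k|/n)e^{\mathrm ikt}$ be the Fejér kernel, and put
$$\psi(t)=F_n(2t-\pi)\sin^2t\,\cos3nt,\qquad\varphi\Big(\frac{1-\cos t}2\Big)=\frac{2\psi(t)}{\sin t},\qquad0<t<\pi.$$
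With $x=(1-\cos t)/2$ we have $\varphi(x)\,\mathrm dx=\psi(t)\,\mathrm dt$. Since $\psi$ is a cosine polynomial with frequencies in $[n,5n]$, the function $\varphi$ is orthogonal to all polynomials of degree less than $n$. Moreover $|\varphi|\le2n$ and $\int|\varphi|\le\pi$.

We have $|\psi(\pi/2)|=n$, and $|\psi'|\le5n^2$ by Bernstein's inequality. So the integral of $\psi$ over $|t-\pi/2|\le1/(10n)$ has absolute value at least $1/10$, and hence $\sup_u|\int_0^u\varphi|\ge1/20$. The function $f(x)=(2n\pi^{d-1})^{-1}\prod_i\varphi(x_i)$ is admissible, is orthogonal to the monomials, and has $\|Jf\|_\infty\ge c/n$.

(iii) This is a standard averaging argument. Take the least $n$ with $N=n^d\ge2m$. Let $D$ consist of the $n$ grid cubes with indices $(i,i+a_2,\dots,i+a_d)$ modulo $n$, where the shifts are independent and uniform. Take independent random signs $\epsilon_R$. Both functions $n^{d-1}\sum_{R\in D}(1_R\pm\epsilon_R\chi_R)$ are copula densities.

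Expand the difference of their distribution functions in the $N$ orthonormal functions $J\chi_R/\|J\chi_R\|_2$. The coefficients are centred and uncorrelated. By (2) their common variance is at least $cn^{d-1}N^{-3}$. The mean squared distance of this difference from any $m$-dimensional linear subspace is therefore at least $c(N-m)n^{d-1}N^{-3}\ge cn^{-d-1}$. For some outcome, one of the two copulas is as required. □

Part (iii) applies to every series expansion in $m$ fixed functions. By Proposition 3 and Corollary 1, the minimum information copula can achieve $L_2$ error $m^{-1}$ up to logarithmic factors. In this norm it thus improves on all such expansions by a power of $m$.

Now suppose that each $h_l$ may be chosen, deterministically, after the earlier expectations have been revealed. Define $\Delta_q^{\rm seq}(m)$ as before, with the infimum over such strategies and the supremum over pairs in $\mathcal F$ which give the same answers. Sequential choice is known to help for some nonsymmetric convex classes (Novak 1995). Here it makes the exponent independent of $d$ and $\mathcal H$. The strategy below passes partitions from each box to its halves, much as in the fractional cascading of Chazelle and Guibas (1986).

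**Theorem 3** *If $\mathcal F$ is nondegenerate and $1\le q\le\infty$, then*
$$cm^{-1}\le\Delta_q^{\rm seq}(m)\le Km^{-1}(\log m)^{2d-2}.$$
*The upper bound is achieved using only probabilities of products of intervals.*

*Proof* For the lower bound, run the strategy on $C_0$, obtaining functions $h_1,\dots,h_m$. The case $T=N$ in the proof of Proposition 1 gives an admissible $f$, orthogonal to all the $\tilde h_l$, with $|f|\le1$ and $\|Jf\|_1\ge c/m$. Then $C_0+c_0f_Q\,\mathrm dx$ belongs to $\mathcal F$ and gives the same answers as $C_0$.

For the upper bound, fix $\ell\ge1$ and put $\theta=2^{-\ell}$. Consider dyadic boxes $B\subset[0,1)^{d-1}$ with levels in $\{0,\dots,\ell\}^{d-1}$. The parent of a box of nonzero level is the box containing it whose level has the first nonzero entry reduced by one. A box has fewer than $2d$ children. Write $\mu(B)=C(B\times[0,1))$, and call $B$ heavy if $\mu(B)>\theta$.

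For each heavy $B$ we construct a partition of $[0,1)$ into at most $3\mu(B)/\theta$ intervals $I$, such that each $C(B\times I)$ is known and is at most $\theta$. For $B=[0,1)^{d-1}$ use $2^\ell$ equal intervals. Given the partition for a heavy box $B$, ask for $C(B'\times I)$ for each child $B'$ and each interval $I$. This reveals $\mu(B')$. If $B'$ is heavy, merge adjacent intervals whenever their combined mass over $B'$ is at most $\theta$. At most $2\mu(B')/\theta+1\le3\mu(B')/\theta$ intervals remain.

The parent of a heavy box is heavy, so all heavy boxes are reached. The masses at each level sum to 1, so at most $6d(\ell+1)^{d-1}2^\ell$ questions are asked.

Let $C'$ give the same answers. For every $B$ and $t$,
$$|C(B\times[0,t))-C'(B\times[0,t))|\le\theta.$$
If $B$ is heavy, this holds because $t$ cuts at most one interval of its partition. Otherwise $B$ lies in a box which is not heavy but whose parent is, and the mass of that box has been found to be at most $\theta$. The decomposition in the proof of Lemma 4, applied to the first $d-1$ coordinates, now gives $\|C-C'\|_\infty\le(\ell^{d-1}+d)2^{-\ell}$. Choose $\ell$ as large as the budget of $m$ questions permits, so that $2^\ell\asymp m/(\log m)^{d-1}$. □

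### 5.1 Examples

*Explicit constraints.* For $q=\infty$, Theorem 1 can be replaced in Proposition 4 by the polynomial construction of DeVore (2007). Consider a slab of $N$ boxes and mass at most $\theta$, with $\nu$ as in (5). If $\nu<4$, use no events. Otherwise take a prime $p$ with $\nu/4\le p^2\le\nu$, and the least $r\ge1$ with $p^r\ge N$.

Label the boxes $R$ by distinct polynomials $g_R$ of degree less than $r$ over the field with $p$ elements. For field elements $t$ and $v$, let $S_{t,v}$ be the union of the boxes with $g_R(t)=v$. Two labels agree at no more than $r-1$ points, so
$$C(R)\le\frac1p\sum_tC(S_{t,g_R(t)})\le C(R)+\frac{(r-1)\theta}p.\tag{6}$$
By (5), $r\le K(1+\delta)$. Thus $\|z_j\|_\infty\le K(1+\delta)\theta/\sqrt\nu$ in both cases, and the proof of Proposition 4 goes through with $1+\delta$ in place of $(1+\delta)^{1/2}$.

These constraints are also stable. Only levels with all $j_i\le\rho s$ carry events, and (6) involves only an average of event probabilities. So, in the class of all copulas, if the event probabilities of $C$ and $C'$ differ by at most $\eta$, then
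$$\|C-C'\|_\infty\le K\big(m^{-1/2-1/(2d)}+\eta(\log m)^d\big).$$

*Vines.* Specifying the first $k$ trees of a regular vine (Bedford and Cooke 2002), where $1\le k\le d-2$, prescribes $d-k$ margins of dimension $k+1$.

For a D-vine these are the sets of $k+1$ consecutive indices. The index set is covered by $\lceil d/(k+1)\rceil$ of them. Unit weights on $1,k+2,2k+3,\dots$ show that this number is $\rho$.

For a C-vine the sets are $\{1,\dots,k,i\}$ with $i>k$, and unit weights on $k+1,\dots,d$ give $\rho=d-k$. If instead all margins of dimension $k<d$ are known, equal weights give $\rho=d/k$.

For nondegenerate classes, the number of further constraints, fixed in advance, which is needed for uniform accuracy $\varepsilon$ is $\varepsilon^{-2\rho/(\rho+1)}$ up to logarithmic factors. For $d=5$ we obtain the following.

| Prescribed margins | $\rho$ | Constraints needed |
|---|---|---|
| Univariate only | $5$ | $\varepsilon^{-5/3}$ |
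| First tree of a C-vine | $4$ | $\varepsilon^{-8/5}$ |
| First tree of a D-vine | $3$ | $\varepsilon^{-3/2}$ |
| All bivariate margins | $5/2$ | $\varepsilon^{-10/7}$ |

Both vines prescribe four bivariate copulas, but the D-vine leaves less to be specified.

## 6 Conclusions

In each fixed dimension we have found the exact order of the worst-case uniform error left by $m$ optimally chosen expectation constraints. The minimum information copula attains it, while box probabilities and downward closed sets of moments do not. For nondegenerate classes with further prescribed margins, the exponent depends on the margins only through their fractional covering number.

Several questions remain. We have not found the exact power of the logarithm when $\kappa>0$, when the margins lack bounded densities, when $q\le2$, or in the sequential problem. Nor have we optimized the dependence of the constants on $d$. Finally, the optimal events are unions of many small boxes, and so are better suited to data or simulation output than to expert judgement. For questions about single boxes, Proposition 5 and Theorem 3 show that the large gain comes from asking them sequentially.
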